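\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\L{\mathcal{L}}
\def\H{\mathcal{H}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\M{\mathfrak{M}}
\def\W{\mathfrak{X}}
\def\<{\langle}
\def\>{\rangle}
\def\dist{\operatorname{dist}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{De-noising with operator adapted wavelets under\\ arbitrary rearrangement invariant priors on the source}
\author{Claude}
\date{Autonomous unpublished manuscript}
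\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} showed that a function $u$ observed in white noise can be recovered at the minimax rate, in the energy norm of a local elliptic operator $\L$, by truncating its gamblet expansion, provided that a bound on $\|\L u\|_{L^2}$ is known. We determine the minimax risk, up to a constant that does not depend on the prior, for every rearrangement invariant prior on the source $f=\L u$. It is given by an explicit one-dimensional integral involving the decreasing rearrangement of $f$. A single thresholding rule, which uses no information on $f$, attains this risk for all priors that are not below the noise level. In the continuous setting it is within a constant of what could be achieved if the distribution function of $|f|$ were known exactly. With high probability its energy norm does not exceed that of $u$. As consequences we obtain the rates for $L^p$ sources, including the critical exponent, and a necessary and sufficient condition for the $L^2$ rate to persist. No regularity of the coefficients of $\L$ is assumed.
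\end{abstract}

\section{Introduction}
Donoho and Johnstone \cite{D95,DJ98} showed that thresholding wavelet coefficients recovers a function of unknown and spatially inhomogeneous smoothness almost optimally, and that soft thresholding gives a reconstruction that is, with high probability, as smooth as the function itself. Yoo and Owhadi \cite{YO} studied the case where the prior information concerns $\L u$, for an operator $\L$ whose coefficients may be so rough that classical wavelets give no rate of approximation in the energy norm. Their main result \cite[Thm.~4.1]{YO} concerns the gamblet (operator adapted wavelet) expansion of the data, truncated at a level computed from the noise level and from a bound $M$. It states that this estimator is minimax up to a constant over $\{\|\L u\|_{L^2}\le M\}$, and that with high probability its energy norm exceeds that of $u$ by at most a term depending on $M$ and the noise. The estimator is linear, requires $M$, and is tied to the $L^2$ norm. The purpose of this paper is to remove these restrictions.

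We keep the setting of \cite{YO}. Let $s,d\ge1$ be integers, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, scaled so that $|\Omega|=1$, and write $[\cdot,\cdot]$ for the duality pairing. Let
\begin{equation}
\L:\H^s_0(\Omega)\to\H^{-s}(\Omega)
\end{equation}
be a bounded symmetric positive linear bijection which is local, that is, $[\L u,v]=0$ when $u$ and $v$ have disjoint supports. Write $\<u,v\>:=[\L u,v]$. The energy norm $\|u\|:=\<u,u\>^{1/2}$ is equivalent to the norm of $\H^s_0(\Omega)$. Let $\zeta$ be Gaussian white noise of known level $\sigma>0$, so that $[\phi,\zeta]\sim\mathcal N(0,\sigma^2\|\phi\|_{L^2}^2)$.

\begin{Problem}\label{pb1}
Given $\eta=u+\zeta$, and no bound on $f=\L u$, approximate $u$ in energy norm as accurately as would be possible if the distribution function of $|f|$ were known.
\end{Problem}

\begin{Example}\label{ex1}
Let $s=1$ and $\L=-\operatorname{div}(a\nabla\cdot)$, where $a$ is symmetric, uniformly elliptic and has entries in $L^\infty(\Omega)$. In a porous medium $u$ is a pressure and $f$ represents wells. Their positions are unknown, and they are so concentrated that $\|f\|_{L^2}$ is a poor measure of the difficulty of recovering $u$.
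\end{Example}

Let $f^*$ be the non-increasing rearrangement of $|f|$ (with $f^*=0$ on $[1,\infty)$), and write
\begin{equation}
f^{**}(t):=\frac1t\int_0^tf^*,\qquad \theta:=\frac{2s}{4s+d},\qquad p_c:=2-2\theta=\frac{4s+2d}{4s+d}.
\end{equation}
We will show that the minimax risk over all rearrangements of $f$ is comparable to
\begin{equation}\label{eqintro}
\int_0^1\min\Big\{f^{**}(t)^2\,t^{2s/d},\ f^{**}(t)^{p_c}\Big(\sigma^2\log\frac et\Big)^{\theta}\Big\}\,dt,
\end{equation}
and that one estimator attains this risk, up to a constant, whenever $\|f\|_{L^1}\ge\sigma$. This solves Problem \ref{pb1}. The estimator is therefore near minimax simultaneously over Lebesgue, Lorentz and Orlicz balls of sources, with one constant for all of them. Our main result, Theorem \ref{main}, also covers the finite resolution setting of \cite{YO}. For $\sigma=\infty$ and $s=1$, \eqref{eqintro} is, up to a constant, Talenti's bound on the energy of $u$ \cite{Ta}.

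Much is known when the prior is a classical smoothness class. The dense and sparse regimes and the suboptimality of linear methods go back to \cite{Ne,DJKP,DJ98}. Their analogues for inverse problems over Besov balls appear in \cite{WVD,HR,JP}, and \cite{JP} obtains adaptation at the exact rate. These works need the operator to act well on classical wavelets. Frames built from the heat kernel \cite{CKP} avoid this, but require pointwise Gaussian bounds, which the present assumptions do not provide. Regularization under $L^2$ bounds on the source is analyzed in \cite{CZZ}. The exponents that we obtain for $L^p$ balls agree with the classical ones. To our knowledge, formula \eqref{eqintro} and the optimality over all rearrangement invariant priors are new even for the Laplacian.

Section \ref{secgam} recalls gamblets, Section \ref{secmain} states the results, Section \ref{seccomp} compares the estimator with other methods, and Section \ref{secproof} contains the proofs.

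\section{Gamblets}\label{secgam}
We follow \cite[Sec.~2]{YO}, and refer to it and to \cite{Ow,OS} for the algebraic identities below.

\subsection{Hierarchy of measurement functions}
Let $h,\delta\in(0,1)$ and $q\in\mathbb N^*\cup\{\infty\}$. Levels are finite integers $1\le k\le q$. Let $(\tau_i^{(k)})_{i\in\I^{(k)}}$ be nested partitions of $\Omega$ (up to null sets) into convex cells such that
\[
B(x_i,\delta h^k)\subset\tau_i^{(k)}\subset B(x_i,h^k/\delta)
\]
for some points $x_i$. We assume that each cell of level $k<q$ has at least two children. This can be arranged, without changing the finest partition, by retaining one level in every $k_0$ and adjusting $h$ and $\delta$. Let $\phi_i^{(k)}:=|\tau_i^{(k)}|^{-1/2}1_{\tau_i^{(k)}}$, let $\Phi^{(k)}$ be their span, and let $\Psi^{(k)}:=\L^{-1}\Phi^{(k)}$. For all integers $k\geq 0$ we write
\begin{equation}
t_k:=h^{kd}.
\end{equation}

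Throughout the paper $C$ and $c$ are positive constants depending only on $h,\delta,s,d,\Omega,\|\L\|$ and $\|\L^{-1}\|$, and $X\asymp Y$ means $cY\le X\le CY$.

\subsection{Operator adapted wavelets}
Let $A^{(k)}$ be the inverse of the matrix $([\phi_i^{(k)},\L^{-1}\phi_j^{(k)}])_{i,j}$, and let $\psi_i^{(k)}:=\sum_jA^{(k)}_{i,j}\L^{-1}\phi_j^{(k)}$. Then $[\phi_i^{(k)},\psi_j^{(k)}]=\delta_{i,j}$ and $A^{(k)}_{i,j}=\<\psi_i^{(k)},\psi_j^{(k)}\>$. The $\<\cdot,\cdot\>$-orthogonal complement of $\Psi^{(k)}$ consists of the functions with zero mean on every cell of level $k$. The orthogonal projection $u^{(k)}$ of $u$ on $\Psi^{(k)}$ satisfies
\begin{equation}\label{eqproj}
\L u^{(k)}=\sum_{i\in\I^{(k)}}[\L u,\psi_i^{(k)}]\,\phi_i^{(k)}.
\end{equation}
We set $u^{(0)}:=0$.

For $k\ge2$ choose an $L^2$-orthonormal basis of the $L^2$-orthogonal complement of $\Phi^{(k-1)}$ in $\Phi^{(k)}$, each element of which is supported in one cell of level $k-1$. Write its elements as $\sum_jW^{(k)}_{i,j}\phi_j^{(k)}$, $i\in\J^{(k)}$, and let $x_i$ be a point of the corresponding cell. For $k=1$ let $\J^{(1)}:=\I^{(1)}$ and let $W^{(1)}$ be the identity. In vector notation, define
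\begin{equation}
\chi^{(k)}:=W^{(k)}\psi^{(k)},\quad B^{(k)}:=W^{(k)}A^{(k)}W^{(k),T},\quad \phi^{(k),\chi}:=B^{(k),-1}W^{(k)}A^{(k)}\phi^{(k)}.
\end{equation}
The spaces $\W^{(k)}:=\operatorname{span}\{\chi_i^{(k)}\mid i\in\J^{(k)}\}$ are mutually $\<\cdot,\cdot\>$-orthogonal, $B^{(k)}$ is the Gram matrix of $\chi^{(k)}$, and the orthogonal projection of $u$ on $\W^{(k)}$ is
\begin{equation}
u^{(k)}-u^{(k-1)}=[\phi^{(k),\chi},u]\cdot\chi^{(k)}.
\end{equation}
Since each cell has at least two children, $n_k:=|\J^{(k)}|\asymp|\I^{(k)}|\asymp1/t_k$.

\subsection{Conditioning and decay}
The following properties are known \cite{Ow,OS}. A short proof, in the normalization that we need, is given in Subsection \ref{secgamproof}.

\begin{Theorem}\label{thmgam}
Let $k\le q$, $\beta\in\R^{\J^{(k)}}$ and $w=\beta\cdot\chi^{(k)}$.
\begin{enumerate}
\item $\|v-v^{(k)}\|_{L^2}\le Ch^{sk}\|v-v^{(k)}\|$ for $v\in\H^s_0(\Omega)$. In particular $v^{(k)}\to v$ if $q=\infty$.
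\item $\|w\|_{L^2}\asymp h^{sk}\|w\|\asymp|\beta|$, and the covariance matrix of $[\phi^{(k),\chi},\zeta]$ is at most $C\sigma^2I$.
\item $\|\psi_i^{(k)}\|_{L^2(\tau_j^{(k)})}+h^{2sk}|A^{(k)}_{i,j}|\le Ce^{-c|x_i-x_j|/h^k}$ for $i,j\in\I^{(k)}$.
\item $\|\L w\|_{L^\infty}\le Ch^{-(2s+d/2)k}|\beta|_\infty$ and $\|\L w\|_{L^1}\le Ch^{-(2s-d/2)k}|\beta|_1$.
\item If $n\geq 0$ and $\beta_i=0$ whenever $\dist(x_i,U)<nh^k$, then $\|w\|_{L^2(U)}\le Ce^{-cn}|\beta|$.
\end{enumerate}
\end{Theorem}

\section{De-noising by sorted thresholding of gamblet coefficients}\label{secmain}

\subsection{Near minimax recovery}
We treat finite and infinite resolution together. Let
\[
\Phi^{(\infty)}:=\Big\{f\in L^1(\Omega)\;\Big|\;\int_0^1f^{**}(t)^2t^{2s/d}\,dt<\infty\Big\}.
\]
This is a subset of $\H^{-s}(\Omega)$ by Lemma \ref{lemtail}.

\begin{Problem}\label{pb2}
Let $u=\L^{-1}f$, where $f\in\Phi^{(q)}$ is unknown. Given the measurements $[\phi_i^{(k)},\eta]$, $k\le q$, $i\in\I^{(k)}$, of $\eta=u+\zeta$, approximate $u$ in energy norm.
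\end{Problem}

For $q<\infty$ this is the model of \cite[Thm.~4.1]{YO}. For $q=\infty$ all of $\eta$ is observed. The minimax risk over $\F\subset\Phi^{(q)}$ is
\begin{equation}
\M(\F):=\inf_v\sup_{f\in\F}\E\big[\|u-v(\eta)\|^2\big],
\end{equation}
where $v$ ranges over the measurable $\H^s_0(\Omega)$-valued functions of the measurements. We call a non-empty class $\F\subset\Phi^{(q)}$ \emph{invariant} if, for every $g\in\F$, it contains
\begin{equation}
\F_g:=\{f\in\Phi^{(q)}\mid f^{**}\le g^{**}\}.
\end{equation}
The ball $\{f\in\Phi^{(q)}\mid\|f\|_X\le M\}$ is invariant for every rearrangement invariant Banach function space $X$ \cite[Ch.~2, Sec.~4]{BS}. Define
\begin{equation}\label{eqR}
\cR(f):=\int_0^1\min\Big\{f^{**}(t)^2t^{2s/d},\ f^{**}(t)^{p_c}\Big(\sigma^2\log\frac et\Big)^{\theta},\ \sigma^2h^{-(2s+d)q}\log\frac et\Big\}\,dt,
\end{equation}
where the third term is omitted when $q=\infty$.

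We now define the estimator. For a vector $z$ write $z_1^*\ge z_2^*\ge\cdots$ for the sorted absolute values of its entries. Fix $\lambda\ge1$, let $\omega_{k,j}:=\sqrt{\log(en_k/j)}$, and let
\begin{equation}
K^{(k)}:=\Big\{z\in\R^{\J^{(k)}}\;\Big|\;\sum_{j\le m}z_j^*\le\lambda\sigma\sum_{j\le m}\omega_{k,j}\text{ for }1\le m\le n_k\Big\}.
\end{equation}
This is a compact convex set. At each level we keep the coefficient vector of least energy whose residual lies in $K^{(k)}$:
\begin{equation}\label{eqest}
v^\dagger(\eta):=\sum_{k=1}^q\hat\beta^{(k)}\cdot\chi^{(k)},\qquad
\hat\beta^{(k)}:=\argmin\big\{\beta^TB^{(k)}\beta\;\big|\;[\phi^{(k),\chi},\eta]-\beta\in K^{(k)}\big\}.
\end{equation}

\begin{Theorem}\label{main}
There exist constants $\lambda_0\geq 1$ and $C,c>0$, depending only on $h$, $\delta$, $s$, $d$, $\Omega$, $\|\L\|$ and $\|\L^{-1}\|$, such that the following holds for all $q\le\infty$, $\sigma>0$ and $\lambda\ge\lambda_0$.
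\begin{enumerate}
\item For every $f\in\Phi^{(q)}$ the sum \eqref{eqest} converges almost surely in $\H^s_0(\Omega)$, and
\begin{equation}\label{equp}
\E\big[\|u-v^\dagger(\eta)\|^2\big]\le C\lambda^2\cR(f)+C\sigma^2e^{-c\lambda^2}.
\end{equation}
\item For every invariant class $\F$,
\begin{equation}\label{eqminimax}
c\sup_{f\in\F}\cR(f)\le\M(\F)\le C\sup_{f\in\F}\cR(f).
\end{equation}
\item For every invariant class $\F$ containing an element of $L^1$ norm at least $\sigma$,
\begin{equation}
\sup_{f\in\F}\E\big[\|u-v^\dagger(\eta)\|^2\big]\le C\lambda^2\,\M(\F).
\end{equation}
\item With probability at least $1-e^{-c\lambda^2}$, simultaneously for all $f\in\Phi^{(q)}$,
\begin{equation}\label{eqsmooth}
\|v^\dagger(\eta)\|\le\|u\|\qquad\text{and}\qquad\|u-v^\dagger(\eta)\|^2\le C\lambda^2\cR(f).
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{secproof}.
\end{proof}

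Some lower bound on the size of $\F$ is necessary in item 3. Indeed, an estimator that is near minimax over arbitrarily small balls has zero risk at $u=0$, and hence vanishes almost surely under every $u$. The proof shows that the zero estimator is near minimax when $\sup_\F\cR\le c\sigma^2$. In all other cases $v^\dagger$ is near minimax, by items 1 and 2.

The next result is the solution of Problem \ref{pb1}.

\begin{Corollary}\label{corexact}
Let $q=\infty$ and $g\in\Phi^{(\infty)}$. Then
\[
\M(\{f\mid f^*=g^*\})=\M(\F_g)\asymp\cR(g).
\]
If $\|g\|_{L^1}\ge\sigma$ and $\lambda=\lambda_0$, the risk of $v^\dagger$ at $u=\L^{-1}g$ is at most $C\,\M(\{f\mid f^*=g^*\})$.
\end{Corollary}
\begin{proof}
See Subsection \ref{secend}.
\end{proof}

\begin{Remark}
Let $q<\infty$. By Theorem \ref{thmgam} the matrices $B^{(k)}$ are uniformly well conditioned, so projected gradient descent for \eqref{eqest} contracts by a factor $1-c$ at each step. The Euclidean projection on $K^{(k)}$ is the identity minus the proximal map of a sorted $\ell^1$ norm, and costs $\mathcal O(n_k\log n_k)$ operations \cite{Bo}. Hence, beyond the near-linear gamblet transform used in \cite{YO}, precision $\epsilon$ relative to the data requires only $\mathcal O(\log(1/\epsilon))$ such projections and multiplications by $B^{(k)}$ per level.
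\end{Remark}

\subsection{Illustrations}
For the $L^2$ ball of radius $M$ in $\Phi^{(q)}$, Theorem \ref{main} gives
\[
\M\asymp\min\{M^2,\ M^{p_c}\sigma^{2\theta},\ \sigma^2h^{-(2s+d)q}\},
\]
which is the risk found in \cite{YO}. The upper bound follows from the inequalities of H\"older and Hardy, and the lower bound from the constant source $f=M$. This risk is now attained for all $M\ge\sigma$ without knowledge of $M$. The rate $\sigma^{2\theta}$ in fact persists on much larger classes, which can be identified exactly.

\begin{Corollary}
Let $q=\infty$ and let $\F$ be invariant. Then $\M(\F)=\mathcal O(\sigma^{2\theta})$ as $\sigma\to0$ if and only if
\begin{equation}\label{eqzyg}
\sup_{f\in\F}\int_0^1f^{**}(t)^{p_c}\Big(\log\frac et\Big)^\theta dt<\infty.
\end{equation}
\end{Corollary}
\begin{proof}
By monotone convergence, $\sigma^{-2\theta}\cR(f)$ increases to the integral in \eqref{eqzyg} as $\sigma\downarrow0$. Apply \eqref{eqminimax} and exchange the two suprema.
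\end{proof}

\begin{Corollary}\label{corLp}
Let $q=\infty$, $1\le p\le\infty$, $\Delta:=d(\frac1p-\frac12)<s$ and $\epsilon:=\sigma/M\le1/2$. Then, with constants that also depend on $p$,
\begin{equation}
\M(\{\|f\|_{L^p}\le M\})\asymp M^2\begin{cases}\epsilon^{\frac{4s}{4s+d}}&\text{if }p>p_c,\\[2pt] \big(\epsilon^2\log\frac1\epsilon\big)^{\frac{s-\Delta}{2s-\Delta}}&\text{if }p\le p_c.\end{cases}
\end{equation}
For the weak $L^{p_c}$ ball $\{f\mid f^{**}(t)\le Mt^{-1/p_c}\text{ for }t\le1\}$ the risk is $\asymp M^2\epsilon^{2\theta}(\log\frac1\epsilon)^{1+\theta}$. The estimator $v^\dagger$ with $\lambda=\lambda_0$ attains all these rates.
\end{Corollary}
\begin{proof}
By scaling take $M=1$. For $p>p_c$, bound the second term of \eqref{eqR} by the inequalities of H\"older and Hardy, and take $f=1$ for the lower bound.

For $p\le p_c$ let $b:=(\epsilon^2\log\frac1\epsilon)^{d/(4s-2\Delta)}$. We have $f^{**}(t)\le t^{-1/p}$ and $\int_b^1(f^{**})^{p_c}\le Cb^{1-p_c/p}$, by Hardy's inequality when $p=p_c$. Using the first term of \eqref{eqR} on $(0,b)$ and the second on $(b,1)$ gives $\cR(f)\le Cb^{(2s-2\Delta)/d}$. For $f=b^{-1/p}1_E$ with $|E|=b$, the interval $(b/2,b)$ gives the matching lower bound.

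The weak ball contains an $f$ with $f^{**}(t)=t^{-1/p_c}$ on $(0,1)$. For this $f$ the interval $(b,1)$ contributes $\asymp\epsilon^{2\theta}\int_b^1(\log\frac et)^\theta\frac{dt}t$, which dominates the contribution of $(0,b)$.
\end{proof}

If $\Delta\ge s$, the same indicator functions with $b\to0$ show that the risk over the $L^p$ ball is at least $cM^2$ for every $\sigma>0$. Corollary \ref{corLp} thus covers every $p$ for which uniform recovery is possible.

\section{Comparisons}\label{seccomp}

\subsection{Level truncation and other linear filters}
Call an estimator \emph{linear} if each of its gamblet coefficients has the form $[a_i,\eta]$ with a deterministic $a_i\in L^2(\Omega)$. The truncation of \cite{YO}, at any fixed level, is linear.

\begin{Theorem}
In the setting of Corollary \ref{corLp}, let $p<2$. The maximal risk of any linear estimator over $\{\|f\|_{L^p}\le M\}$ is at least $cM^2\epsilon^{4(s-\Delta)/(4s+d-2\Delta)}$.
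\end{Theorem}
\begin{proof}
Choose $k$ with $h^k\asymp\epsilon^{2/(4s+d-2\Delta)}$ and let $b:=cMh^{(2s-\Delta)k}$. By item 4 of Theorem \ref{thmgam}, $\|b\L\chi_i^{(k)}\|_{L^p}\le M$. We now use item 2. If $[a_i,\chi_i^{(k)}]\le1/2$ for some $i\in\J^{(k)}$, the squared bias at $u=b\chi_i^{(k)}$ is at least $ch^{-2sk}b^2$. Otherwise $\|a_i\|_{L^2}\ge c$ for all $i\in\J^{(k)}$, and the risk at $u=0$ is at least $c\sigma^2h^{-(2s+d)k}$. Both quantities have the announced order.
\end{proof}

For every such $p$ this exceeds the risk of $v^\dagger$ by a power of $1/\epsilon$. In Example \ref{ex1} with $d=2$ and $p=4/3$, linear estimators cannot do better than $M^2\epsilon^{2/5}$, whereas $v^\dagger$ attains $M^2\epsilon^{2/3}(\log\frac1\epsilon)^{1/3}$.

\subsection{Soft thresholding and regularization}
If $B^{(k)}$ is a multiple of the identity, \eqref{eqest} is the SLOPE thresholding rule of \cite{Bo,SC}, and if the weights are also constant it is soft thresholding. The decreasing weights avoid the logarithmic loss of a universal threshold. The use of $B^{(k)}$ yields the first inequality of \eqref{eqsmooth}, with constant one and no additive term. Minimizing a smoothness norm under a multiscale constraint on the residual is an idea of Nemirovski \cite{Ne}; see also \cite{GLM}. The regularization in \cite[Sec.~5.2]{YO} minimizes the energy under a single Euclidean constraint.

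\section{Proof of near minimax recovery in energy norm}\label{secproof}
We first bound the error of $v^\dagger$ by the cost of the best sparse gamblet approximation of $u$ (Theorem \ref{thmoracle}). We then bound this cost by $\cR(f)$ (Theorem \ref{thmsparse}) and prove the matching lower bound (Theorem \ref{thmlower}). The last two results are the main new steps. Neither can rely on pointwise bounds on gamblets, which are not available when $d\ge2s$.

Functions on $\Omega$ are extended by zero. We use without comment that $f^{**}$ is continuous and non-increasing, that $tf^{**}(t)$ is concave and non-decreasing, that $(f+g)^{**}\le f^{**}+g^{**}$, and that $f^{**}(t)\le\min(\|f\|_{L^\infty},\|f\|_{L^1}/t)$. Let
\[
H(0):=0,\qquad H(t):=t\log\frac et\quad(0<t\le1),\qquad H(t):=1\quad(t\ge1).
\]
The function $H$ is non-decreasing and concave. Hence it is subadditive, and $H(\alpha t)\le\alpha H(t)$ for $\alpha\ge1$.

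\subsection{Bounds on the gamblets}\label{secgamproof}
\begin{proof}[Proof of Theorem \ref{thmgam}]
Write $r:=h^k$, drop the superscript $(k)$, and let $Z$ be the space of $v\in\H^s_0(\Omega)$ with zero mean on each cell. For $v\in Z$, the Poincar\'e inequality on convex sets and interpolation give
\[
\|v\|_{L^2}\le Cr\|\nabla v\|_{L^2}\le Cr\|v\|_{L^2}^{1-1/s}\|v\|^{1/s},
\]
which proves item 1.

Choose $b_j\in C_c^\infty(B(x_j,\delta r/2))$ with $[\phi_j,b_j]=1$ and $\|D^mb_j\|_{L^2}\le Cr^{-m}$ for $m\le s$. Since $\psi_j$ is the projection of $b_j$ on $\Psi^{(k)}$, we have $\|\alpha\cdot\psi\|\le\|\alpha\cdot b\|\le Cr^{-s}|\alpha|$, that is, $A\le Cr^{-2s}I$. Using item 1 at level $k-1$ (or $\|w\|_{L^2}\le C\|w\|$ if $k=1$),
\[
|\beta|=|[\phi,w]|\le\|w\|_{L^2}\le Cr^s\|w\|\le C|\beta|.
\]
It follows that $B^{-1}WA$ has norm at most $C$. As $[\phi,\zeta]$ has covariance $\sigma^2I$, item 2 is proved.

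For item 3 we use the cutoff argument of \cite{MP,Ow}. Let $\mathcal E_U(v):=\sum_{m=0}^sr^{2(m-s)}\|D^mv\|^2_{L^2(U)}$. Then $\|v\|^2\le C\mathcal E_\Omega(v)$, and the reverse inequality holds on $Z$ by item 1 and interpolation. The map $Pv:=v-\sum_j[\phi_j,v]b_j$ is a projection on $Z$. It acts cell by cell, and $\mathcal E_{\tau_j}(Pv)\le C\mathcal E_{\tau_j}(v)$.

Let $y:=b_i-\psi_i\in Z$, so that $\|y\|\le Cr^{-s}$, and let $O_n:=B(x_i,3nr/\delta)$. Let $\vartheta_n$ be a smooth cutoff equal to $0$ on $O_n$ and to $1$ outside $O_{n+1}$, with $|D^m\vartheta_n|\le Cr^{-m}$ for $m\le s$. For $n\ge5$ the function $y':=P(\vartheta_ny)$ vanishes on $O_{n-1}$ and equals $y$ outside $O_{n+2}$. Since $\psi_i\perp Z$, locality gives $\<y,y'\>=\<b_i,y'\>=0$, and then
\[
\|y'\|^2=\<y'-y,y'\>=\<\vartheta_{n-3}(y'-y),y'\>.
\]
Therefore
\[
\mathcal E_{O_{n+3}^c}(y)\le C\|y'\|^2\le C\|\vartheta_{n-3}(y'-y)\|^2\le C\big(\mathcal E_{O_{n-4}^c}(y)-\mathcal E_{O_{n+3}^c}(y)\big).
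\]
Iterating, $\mathcal E_{\tau_j}(\psi_i)\le Cr^{-2s}e^{-c|x_i-x_j|/r}$, which bounds $\|\psi_i\|_{L^2(\tau_j)}$. If $\vartheta$ is a cutoff at scale $r$, supported in $\tau_j$ and equal to $1$ near the support of $b_j$, then
\[
|A_{i,j}|=|\<\psi_i,b_j\>|=|\<\vartheta\psi_i,b_j\>|\le Cr^{-s}\mathcal E_{\tau_j}(\psi_i)^{1/2}.
\]
This proves item 3.

Finally, $\L\psi_i=\sum_jA_{i,j}\phi_j$, and each $\chi_i$ is a combination, with coefficients bounded by one, of at most $C$ functions $\psi_j$ with $|x_i-x_j|\le Cr$. Item 4 follows by summing the bound of item 3. Item 5 follows from Schur's test, after half of the exponent has been factored out.
\end{proof}

\subsection{Bounds on the noise, oracle inequality and smooth recovery}
Write $u_k:=u^{(k)}-u^{(k-1)}$, $\zeta_k:=[\phi^{(k),\chi},\zeta]\cdot\chi^{(k)}$ and $\mathcal K_k:=\{z\cdot\chi^{(k)}\mid z\in K^{(k)}\}$. Let $\xi_k$ be the energy distance from $\zeta_k$ to $\mathcal K_k$, and let $\Xi:=(\sum_k\xi_k^2)^{1/2}$. These variables do not depend on $u$.

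\begin{Lemma}\label{lemnoise}
If $\lambda_0$ is large enough and $\lambda\ge\lambda_0$, then $\P[\Xi>0]\le e^{-c\lambda^2}$ and $\E[\Xi^2]\le C\sigma^2e^{-c\lambda^2}$.
\end{Lemma}
\begin{proof}
If $\xi_k>0$, then for some $m$ a signed sum of $m$ entries of $[\phi^{(k),\chi},\zeta]$ exceeds $\lambda\sigma m\omega_{k,m}$. Such a sum is centered Gaussian with variance at most $Cm\sigma^2$, and there are $2^m\binom{n_k}m\le\exp(2m\omega_{k,m}^2)$ of them. Since $m\omega_{k,m}^2\ge\log(en_k)\ge ck$, we obtain for large $\lambda$, after decreasing $c$,
\[
\P[\xi_k>0]\le n_k(en_k)^{2-c\lambda^2}\le e^{-c\lambda^2k}.
\]
Moreover $\xi_k\le\|\zeta_k\|$ and $\E[\|\zeta_k\|^4]^{1/2}\le C\sigma^2h^{-(2s+d)k}$. Apply the Cauchy--Schwarz inequality and sum over $k$.
\end{proof}

For a family $S$ of subsets $S_k\subset\J^{(k)}$, define its bias and its cost by
\begin{equation}
\mathcal B(f,S):=\sum_{k=1}^qh^{2sk}\sum_{i\in\J^{(k)}\setminus S_k}[f,\chi_i^{(k)}]^2,\qquad
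\mathcal C(S):=\sigma^2\sum_{k=1}^qh^{-(2s+d)k}H(|S_k|t_k).
\end{equation}

\begin{Theorem}\label{thmoracle}
If $\Xi<\infty$, the sum \eqref{eqest} converges, and for every $S$,
\[
\|v^\dagger(\eta)\|\le\|u\|+\Xi,\qquad\|u-v^\dagger(\eta)\|^2\le C\big(\mathcal B(f,S)+\lambda^2\mathcal C(S)+\Xi^2\big).
\]
\end{Theorem}
\begin{proof}
The treatment of the sorted norm follows \cite{BLT}. Fix $k$, write $\omega_j:=\omega_{k,j}$, and let $\pi$ be the nearest point projection of $(\W^{(k)},\|\cdot\|)$ on $\mathcal K_k$. The level $k$ component of $v^\dagger$ is $v_k=(I-\pi)(u_k+\zeta_k)$. Thus $\|v_k\|=\dist(u_k+\zeta_k,\mathcal K_k)\le\|u_k\|+\xi_k$. By orthogonality this gives convergence and the first inequality.

For $w\in\W^{(k)}$ let $\gamma(w):=(\<w,\chi_i^{(k)}\>)_{i\in\J^{(k)}}$, so that $\|w\|\asymp h^{sk}|\gamma(w)|$ by Theorem \ref{thmgam}. The rearrangement inequality and summation by parts show that
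\[
N(w):=\max_{w'\in\mathcal K_k}\<w,w'\>=\lambda\sigma\sum_j\omega_j\gamma(w)_j^*.
\]
Define $u'\in\W^{(k)}$ by $\gamma(u')_i=[f,\chi_i^{(k)}]1_{i\in S_k}$. Let $\zeta':=\pi(\zeta_k)$, $y:=\pi(u'+\zeta')$, $v':=u'+\zeta'-y$ and $w:=v'-u'=\zeta'-y$. Since $I-\pi$ is $1$-Lipschitz,
\begin{equation}\label{eqlip}
\|v_k-u_k\|\le\|w\|+2\|u_k-u'\|+\xi_k,\qquad\|u_k-u'\|^2\le Ch^{2sk}\sum_{i\notin S_k}[f,\chi_i^{(k)}]^2.
\end{equation}
The variational characterization of $y$ reads $\<y,v'\>=N(v')$. Hence
\[
\|w\|^2=\<\zeta',w\>-\<y,v'\>+\<y,u'\>\le N(w)-N(v')+N(u').
\]
Let $m:=|S_k|$ and $\gamma:=\gamma(w)$. List first the indices of $S_k$, by decreasing $|\gamma(u')_i|$, and then the others, by decreasing $|\gamma_i|$. In this order $\gamma_j^*\le|\gamma_j|$ for $j>m$, and
\[
N(v')\ge\lambda\sigma\sum_j\omega_j|\gamma(u')_j+\gamma_j|\ge N(u')-\lambda\sigma\sum_{j\le m}\omega_j|\gamma_j|+\lambda\sigma\sum_{j>m}\omega_j|\gamma_j|.
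\]
Therefore $\|w\|^2\le2\lambda\sigma(\sum_{j\le m}\omega_j^2)^{1/2}|\gamma|$. Since $\sum_{j\le m}\omega_j^2\le2n_kH(m/n_k)$ and $|\gamma|\le Ch^{-sk}\|w\|$, we obtain
\[
\|w\|^2\le C\lambda^2\sigma^2h^{-(2s+d)k}H(mt_k).
\]
Insert this in \eqref{eqlip}, square, and sum over $k$.
\end{proof}

\subsection{Sparse approximation in the gamblet basis}
For every $l\ge1$, including $l>q$, let $\Q_l$ be the grid of dyadic cubes of $\R^d$ with side length in $(h^l/2,h^l]$. These grids are nested. Write $f_Q$ for the average of $|f|$ over $Q$. Given $T_l\subset\Q_l$, let
\[
D_l:=h^{2sl}\sum_{Q\in\Q_l\setminus T_l}|Q|f_Q^2.
\]
The $j$th largest of the $f_Q$, $Q\in\Q_l$, is at most $f^{**}(j|Q|)$, and hence at most $2^{d+1}f^{**}(t)$ for $t\in[jt_l,(j+1)t_l]$. Thus, if $T_l$ consists of $m\ge0$ cubes with the largest averages,
\begin{equation}\label{eqDl}
D_l\le Ch^{2sl}\int_{(m+1)t_l}^\infty f^{**}(t)^2\,dt.
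\end{equation}
The next lemma is a localized form of the quadratic Wolff inequality \cite{HW}.

\begin{Lemma}\label{lemwolff}
Let $T_l\subset\Q_l$ be empty for all large $l$. Let $U_l$ be the union of the cubes of $\Q_l$ that contain a cube of $T_{l'}$ for some $l'\ge l$. Then, for $f\in L^1(\Omega)$ and $v\in\H^s_0(\Omega)$,
\begin{equation}
\Big(\int|fv|\Big)^2\le C\Big(\sum_{l\ge1}D_l\Big)\Big(\|v\|^2+\sum_{l\ge1}h^{-2sl}\|v\|^2_{L^2(U_l)}\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Pi_l$ be the $L^2(\R^d)$-projection on piecewise polynomials of degree at most $s$ on $\Q_l$. Split $v$ at frequency $h^{-l}$ and apply the Bramble--Hilbert lemma to the low frequencies. This gives $\|v-\Pi_lv\|_{L^2}^2\le C\int\min(1,h^l|\xi|)^{2s+2}|\hat v(\xi)|^2d\xi$. Summing over $l$,
\begin{equation}\label{eqbesov}
\sum_{l\ge1}h^{-2sl}\|v-\Pi_lv\|_{L^2}^2\le C\|v\|^2.
\end{equation}
Let $U_0:=\R^d$. The sets $U_l$ decrease and are eventually empty. On $U_{m-1}\setminus U_m$ we expand $v=\Pi_mv+\sum_{l\ge m}(\Pi_{l+1}-\Pi_l)v$. We obtain, almost everywhere,
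\[
|v|\le\sum_{l\ge1}1_{U_l^c}\,y_l,\qquad y_l:=1_{U_{l-1}}|\Pi_lv|+|(\Pi_{l+1}-\Pi_l)v|.
\]
Equivalence of norms on polynomials gives $\sup_Qy_l\le C|Q|^{-1/2}\|y_l\|_{L^2(Q)}$ for $Q\in\Q_l$. Since $U_l^c$ is a union of cubes of $\Q_l\setminus T_l$,
\[
\int|fv|\le C\sum_l\sum_{Q\in\Q_l\setminus T_l}|Q|^{1/2}f_Q\|y_l\|_{L^2(Q)}\le C\Big(\sum_lD_l\Big)^{1/2}\Big(\sum_lh^{-2sl}\|y_l\|_{L^2}^2\Big)^{1/2}.
\]
Conclude with $\|y_l\|_{L^2}\le\|v\|_{L^2(U_{l-1})}+\|v-\Pi_lv\|_{L^2}$ and \eqref{eqbesov}.
\end{proof}

\begin{Lemma}\label{lemtail}
Every $f\in\Phi^{(\infty)}$ belongs to $\H^{-s}(\Omega)$. For $u=\L^{-1}f$ and finite $0\le k\le q$,
\[
\|u-u^{(k)}\|^2\le C\int_0^\infty f^{**}(t)^2\min(t,t_k)^{2s/d}\,dt.
\]
\end{Lemma}
\begin{proof}
Let $T_l$ consist of all cubes meeting $\Omega$ for $l\le k$, and be empty for $l>k$. By \eqref{eqDl}, $\sum_lD_l$ is bounded by the right-hand side. For $k=0$, Lemma \ref{lemwolff} then shows that $f\in\H^{-s}(\Omega)$. For general $k$, apply it to $v=u-u^{(k)}$, using $\|v\|^2=[f,v]$ and $\|v\|_{L^2}\le Ch^{sk}\|v\|$.
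\end{proof}

\begin{Theorem}\label{thmsparse}
For every $f\in\Phi^{(q)}$ there exists $S$ such that $\mathcal B(f,S)+\mathcal C(S)\le C\cR(f)$.
\end{Theorem}
\begin{proof}
Assume $f\ne0$ and write $G:=f^{**}$. We mark the cubes on which $f$ is large, and retain the gamblets near them at their own level and at all coarser levels.

\emph{Step 1: splitting $\cR(f)$ into levels.} For $l\le q$ let
\begin{equation}\label{eqmu}
\mu_l(t):=\min\Big\{h^{2sl}G(t)^2,\ \sigma^2h^{-(2s+d)l}\log\frac et\Big\},\qquad I_l:=\int_{t_l}^1\mu_l(t)\,dt.
\end{equation}
Fix $t$ and sum $\mu_l(t)$ over the $l\le q$ with $t_l\le t$. The first entry of the minimum decreases geometrically in $l$ and the second increases geometrically. As functions of a real variable $l$, they cross at the value $G(t)^{p_c}(\sigma^2\log\frac et)^\theta$. The sum is therefore at most $C$ times each of the three terms in \eqref{eqR}, and
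\begin{equation}\label{eqsumI}
\sum_{l\le q}I_l\le C\cR(f)<\infty.
\end{equation}
The function $\mu_l$ is non-increasing and $t^2\mu_l(t)$ is non-decreasing. Each $t\in[t_l,1]$ lies in a subinterval of $[t_l,1]$ of the form $[h^db,b]$. Integrating over it,
\begin{equation}\label{eqpoint}
t\mu_l(t)\le CI_l\qquad(t_l\le t\le1).
\end{equation}
Let $a_l$ be the largest $t\in[t_l,1]$ at which the first entry in \eqref{eqmu} is at least the second, with $a_l:=0$ if there is none. By \eqref{eqpoint},
\begin{equation}\label{eqcostl}
\sigma^2h^{-(2s+d)l}H(a_l)\le CI_l.
\end{equation}
In particular $a_l>0$ implies $I_l\ge c\sigma^2$, so only finitely many $a_l$ are non-zero. If $q<\infty$ and $a_q=1$, take $S_k=\J^{(k)}$ for all $k$. Then $\mathcal B(f,S)=0$ and $\mathcal C(S)\le CI_q$, and we are done. We exclude this case from now on.

\emph{Step 2: marking cubes of level $l\le q$.} If $a_l=1$, let $T_l$ consist of all cubes meeting $\Omega$, so that $D_l=0$. Otherwise let $T_l$ consist of $\lfloor a_l/t_l\rfloor$ cubes with the largest averages, and let $\bar a_l:=\max(a_l,t_l)$. On $[\bar a_l,1]$ we have $\mu_l=h^{2sl}G^2$. Also $\int_1^\infty G^2=G(1)^2$. By \eqref{eqDl} and \eqref{eqpoint}, in both cases
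\begin{equation}\label{eqTl}
D_l\le CI_l,\qquad|T_l|\le Ca_l/t_l.
\end{equation}

\emph{Step 3: marking cubes of level $l>q$, when $q<\infty$.} Since $f$ is constant on cells of volume $\asymp t_q$, we have $\|f\|_{L^\infty}\le C_1G(t_q)$ for a constant $C_1\ge1$. Let
\[
\Lambda_l:=C_1G(\bar a_q)h^{-s(l-q)/2},\qquad E_l:=\{|f|>\Lambda_l\},
\]
and let $T_l$ consist of the cubes meeting $E_l$. The set $E_l$ is a union of cells of level $q$. It is empty for large $l$, and for all $l>q$ if $a_q=0$. Since $f^*(\bar a_q)\le\Lambda_l$, we have $|E_l|\le\bar a_q$, and so $\Lambda_l|E_l|\le\bar a_qG(\bar a_q)$. Hence
\begin{equation}\label{eqEl}
|E_l|\le a_qh^{s(l-q)/2}.
\end{equation}
By Jensen's inequality and \eqref{eqpoint},
\[
D_l\le h^{2sl}\int\min(|f|,\Lambda_l)^2\le h^{2sl}\Big(\bar a_q\Lambda_l^2+\int_{\bar a_q}^1G^2\Big)\le Ch^{s(l-q)}I_q.
\]
With \eqref{eqsumI} and \eqref{eqTl}, this shows that, for finite or infinite $q$,
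\begin{equation}\label{eqsumD}
\sum_{l\ge1}D_l\le C\cR(f).
\end{equation}

\emph{Step 4: the sets $S_k$ and their cost.} Fix a constant $C_2\ge\sqrt d$ such that $e^{-cC_2}\le h^{2s}$, with $c$ as in item 5 of Theorem \ref{thmgam}. Let
\[
S_k:=\big\{i\in\J^{(k)}\;\big|\;\dist(x_i,Q)\le C_2(l-k+1)h^k\text{ for some }l\ge k\text{ and }Q\in T_l\big\}.
\]
Each cube of $T_l$ ($k\le l\le q$), and each cell of $E_l$ ($l>q$), accounts for at most $C(l-k+1)^d$ indices. By \eqref{eqEl}, the levels $l>q$ together contribute at most $C(q-k+1)^da_q/t_q$ indices. Thus $|S_k|\le C\sum_{l=k}^q(l-k+1)^da_l/t_l$. The properties of $H$ give
\[
h^{-(2s+d)k}H(|S_k|t_k)\le C\sum_{l=k}^q(l-k+1)^dh^{2s(l-k)}\;h^{-(2s+d)l}H(a_l).
\]
Summing over $k$ and using \eqref{eqcostl} and \eqref{eqsumI}, we obtain $\mathcal C(S)\le C\cR(f)$.

\emph{Step 5: the bias.} Let $v=\sum_kv_k$ be a finite sum with $v_k\in\operatorname{span}\{\chi_i^{(k)}\mid i\notin S_k\}$, and let $U_l$ be as in Lemma \ref{lemwolff}. Each point of $U_l$ is within $\sqrt d\,h^l$ of a cube of $T_{l'}$ for some $l'\ge l$. Hence $\dist(x_i,U_l)\ge C_2(l-k)h^k$ if $k\le l$ and $i\notin S_k$. Items 2 and 5 of Theorem \ref{thmgam} give
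\[
\|v_k\|_{L^2(U_l)}\le Ch^{2s(l-k)}h^{sk}\|v_k\|\quad(k\le l),\qquad\|v_k\|_{L^2(U_l)}\le Ch^{sk}\|v_k\|\quad(k>l).
\]
Thus $h^{-sl}\|v\|_{L^2(U_l)}\le C\sum_kh^{s|l-k|}\|v_k\|$. Young's inequality and orthogonality yield
\[
\sum_lh^{-2sl}\|v\|^2_{L^2(U_l)}\le C\|v\|^2.
\]
By Lemma \ref{lemwolff} and \eqref{eqsumD}, $[f,v]^2\le C\cR(f)\|v\|^2$.

Now take $v_k=h^{2sk}\sum_{i\notin S_k}[f,\chi_i^{(k)}]\chi_i^{(k)}$ for $k$ up to any finite level. Then $[f,v]$ is the corresponding partial sum of $\mathcal B(f,S)$, and $\|v\|^2\le C[f,v]$. It follows that $\mathcal B(f,S)\le C\cR(f)$.
\end{proof}

\subsection{Lower bound on the minimax risk}
\begin{Theorem}\label{thmlower}
For every $g\in\Phi^{(q)}$, $\M(\F_g)\ge c\cR(g)$.
\end{Theorem}

We may assume that $g\ne0$, and that all of $\eta$ is observed, since this can only lower the risk. We will use the following standard testing bound.

\begin{Lemma}\label{lemtest}
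Let $n\ge2$, and let $w_0,w_1,\dots,w_n\in\H^s_0(\Omega)$ satisfy $\|w_i\|_{L^2}^2\le\frac12\sigma^2\log n$ for $i\ge1$. Suppose that $w_1,\dots,w_n$ are at mutual distance at least $b$ for a continuous seminorm $|\cdot|_\circ$. If $u=w_0+w_i$ with $i$ uniform in $\{1,\dots,n\}$, then $\E[|u-v(\eta)|_\circ^2]\ge b^2/28$ for every estimator $v$.
\end{Lemma}
\begin{proof}
Let $L_i$ be the likelihood ratio of $w_0+w_i$ with respect to $w_0$. Then $\E_{w_0}[L_i^2]=\exp(\|w_i\|_{L^2}^2/\sigma^2)\le\sqrt n$. Any test identifies $i$ with probability at most
\[
\frac1n\E_{w_0}\big[\max_iL_i\big]\le\frac1n\Big(\sum_i\E_{w_0}[L_i^2]\Big)^{1/2}\le n^{-1/4}<\frac67.
\]
When the candidate nearest to $v(\eta)$ is the wrong one, $|u-v(\eta)|_\circ\ge b/2$.
\end{proof}

Write $G:=g^{**}$ and $F(t):=tG(t)$. For $1\le j\le q$ let $G_j:=G(t_j)$, $F_j:=F(t_j)$,
\[
e_j:=G_j^2h^{(2s+d)j},\qquad Y_j:=\sigma^2jh^{-2sj},\qquad\rho_j:=(\sigma^2j/G_j^2)^{1/(4s+d)},
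\]
and (with $h^\infty=0$)
\begin{equation}\label{eqRj}
R_j:=t_j\min\big\{G_j^{p_c}(\sigma^2j)^\theta,\ \sigma^2jh^{-(2s+d)q}\big\}=\sigma^2jt_j\max(\rho_j,h^q)^{-(2s+d)}.
\end{equation}
The interval $(t_j,t_{j-1})$ contributes at most $C\min(e_j,R_j)$ to $\cR(g)$. If $q<\infty$, the interval $(0,t_q)$ contributes at most $C\min(e_q,R_q)$, because $G\le CG_q$. Let $V:=\{j\le q\mid\rho_j\le h^j\}$. Since $j\notin V$ means $e_j<Y_j$,
\begin{equation}\label{eqsplit}
\cR(g)\le C\sum_{j\in V}R_j+C\sum_{j\le q}\min(e_j,Y_j).
\end{equation}
Theorem \ref{thmlower} follows from \eqref{eqsplit} and the next two lemmas. The first uses sparse oscillating sources on many scales. The second uses one concentrated source at an unknown position.

\begin{Lemma}
$\M(\F_g)\ge c\sum_{j\in V}R_j$.
\end{Lemma}
\begin{proof}
It is enough to treat a finite subset $V_0\subset V$. For $j\in V_0$ let $k_j$ be the largest $k\le q$ with $h^k\ge\rho_j$. Then $k_j\ge j$ and $R_j\asymp\sigma^2jt_jh^{-(2s+d)k_j}$.

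We first thin $V_0$, as is customary in the discretization of concave functions \cite{BK}. Call a positive sequence \emph{peaked} if its sum over any finite set of indices is at most $C$ times its maximum over that set. The sequences $jt_j$, $j^\theta t_j$ and $j^\theta t_j^{1-p_c}$ are peaked, since $p_c>1$. So is the minimum of two peaked sequences, as one sees by splitting the set according to which is smaller. Consider the three maps
\[
j\mapsto\lfloor\log_2G_j\rfloor,\qquad j\mapsto\lfloor\log_2F_j\rfloor,\qquad j\mapsto k_j.
\]
On a fiber of these maps $R_j$ is comparable, respectively, to
\[
\min(\alpha j^\theta t_j,\alpha'jt_j),\qquad\min(\alpha j^\theta t_j^{1-p_c},\alpha'jt_j),\qquad\alpha jt_j,
\]
where $\alpha,\alpha'$ are constant on the fiber (and $\alpha'=\infty$ if $q=\infty$). Thus $R_j$ is peaked on each fiber. For each map in turn, keep in each fiber only one remaining index with the largest $R_j$. This produces $V_1\subset V_0$ on which the three maps are injective, and such that $\sum_{V_1}R_j\ge c\sum_{V_0}R_j$.

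For $j\in V_1$ and $k=k_j$, choose $m_j:=\lceil n_kt_j\rceil\asymp t_j/t_k$ disjoint blocks in $\J^{(k)}$, each of size $\nu_j:=\lfloor n_k/m_j\rfloor\ge\max(1,c/t_j)$. Note that $\log(2\nu_j)\ge cj$. In each block select an index $i$ and a sign, uniformly and independently of all other choices. Let $w_j$ be the sum over the blocks of $\pm b_j\chi_i^{(k)}$, where $b_j:=\kappa\sigma\sqrt j$ and $\kappa$ is a small constant. Let $u:=\sum_{j\in V_1}w_j$, so that $\L u\in\Phi^{(q)}$.

Since $h^{k_j}\ge\rho_j$, item 4 of Theorem \ref{thmgam} gives $\|\L w_j\|_{L^\infty}\le C\kappa G_j$ and $\|\L w_j\|_{L^1}\le C\kappa F_j$. Therefore
\[
t(\L u)^{**}(t)\le C\kappa\Big(t\sum_{j\in V_1,\,t_j\ge t}G_j+\sum_{j\in V_1,\,t_j<t}F_j\Big)\le C\kappa F(t).
\]
The last inequality holds because the terms of each sum lie in distinct dyadic intervals and are bounded by $G(t)$ and $F(t)$ respectively. Hence $\L u\in\F_g$ if $\kappa$ is small.

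For any estimator, $\|u-v\|^2\ge c\sum_kh^{-2sk}|[\phi^{(k),\chi},u-v]|^2$. Fix one block and condition on the choices in all other blocks of all levels. The $2\nu_j$ remaining candidates satisfy $\|b_j\chi_i^{(k)}\|_{L^2}^2\le\frac12\sigma^2\log(2\nu_j)$ if $\kappa$ is small. Their coefficient vectors on the block are at mutual distance at least $b_j$. By Lemma \ref{lemtest}, the expected squared error on these coefficients is at least $b_j^2/28$. The levels $k_j$ are distinct, so summing over the blocks gives
\[
\M(\F_g)\ge c\sum_{j\in V_1}h^{-2sk_j}m_jb_j^2\ge c\sum_{j\in V_1}R_j.\qedhere
\]
\end{proof}

\begin{Lemma}
$\M(\F_g)\ge c\sum_{j\le q}\min(e_j,Y_j)$.
\end{Lemma}
\begin{proof}
Let $k_*$ be the least integer with $h^{k_*}\le\delta^2/32$. The terms $j\le k_*$ sum to at most $C\min(G(1),\sigma)^2$. Lemma \ref{lemtest}, applied to the two functions $\pm c\min(G(1),\sigma)\chi_i^{(1)}$, bounds this by $C\M(\F_g)$.

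For $k_*<a\le L\le q$ with $L$ finite, let $X_a:=\sum_{j=a}^Le_j$. We will show that
\begin{equation}\label{eqspike}
\M(\F_g)\ge c\min(X_a,Y_a).
\end{equation}
This suffices. Indeed, let $a$ be the largest index in $(k_*,L]$ with $X_a\ge Y_a$, or $a=k_*$ if there is none. The terms $k_*<j\le a$, if any, sum to at most $CY_a=C\min(X_a,Y_a)$. The terms $a<j\le L$, if any, sum to at most $X_{a+1}=\min(X_{a+1},Y_{a+1})$. Finally $L$ is arbitrary.

To prove \eqref{eqspike}, write $k:=a-k_*$ and $X:=X_a$.

\emph{Step 1: concentrated sources.} For almost every $z\in\Omega$, let $\tau^{(j)}(z)$ be the cell of level $j$ containing $z$. Let $f_z\in\Phi^{(L)}$ be the function which vanishes outside $\tau^{(a)}(z)$, is constant on $\tau^{(L)}(z)$ and on each $\tau^{(j)}(z)\setminus\tau^{(j+1)}(z)$, and satisfies
\[
\int_{\tau^{(j)}(z)}f_z=F(|\tau^{(j)}(z)|)\qquad(a\le j\le L).
\]
Then $f_z\ge0$, and $tf_z^{**}(t)$ is a piecewise linear interpolant of the concave function $F$, continued by a constant. Thus $f_z^{**}(t)\le\min\{G(t),CG_L,CF_a/t\}$. Let $u_z:=\L^{-1}f_z$ and $w_z:=u_z-u_z^{(k)}$. Split the integral of Lemma \ref{lemtail} at $t_L$ and $t_a$, and use item 1 of Theorem \ref{thmgam}. This gives
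\begin{equation}\label{eqwz}
\|w_z\|_{L^2}^2\le Ch^{2sk}\|w_z\|^2\le Ch^{2sk}X.
\end{equation}

\emph{Step 2: choice of positions.} We need to control $\L u_z^{(k)}$, and do so by averaging over $z$. Let $\Gamma:=h^{kd/2}\sum_{i\in\I^{(k)}}|\psi_i^{(k)}|$. By \eqref{eqproj}, $\|\L u_z^{(k)}\|_{L^1}\le C\int f_z\Gamma$. By item 3 of Theorem \ref{thmgam}, $\int_{\tau_i^{(k)}}\Gamma\le Ct_k$ for each $i$.

Choose a constant $c_1\le1$ such that all cells of levels $j$ and $j+1$ have volume at least $c_1t_j$. The values of $f_z$ are averages of $g^*$, so
\[
f_z\le\sum_{j=a}^L\alpha_j1_{\tau^{(j)}(z)},\qquad\alpha_j:=g^*(c_1t_j)\ \ (j<L),\qquad\alpha_L:=G(c_1t_L).
\]
Since $g^*$ is non-increasing, $\sum_j\alpha_jt_j\le CF_a$. The relation $x\in\tau^{(j)}(z)$ is symmetric in $x$ and $z$, so Fubini's theorem gives
\[
\int_{\tau_i^{(k)}}\Big(\int f_z\Gamma\Big)dz\le CF_at_k.
\]
Hence for each $i\in\I^{(k)}$ there is $z_i\in B(x_i,\delta h^k/8)$ with $\|\L u_{z_i}^{(k)}\|_{L^1}\le CF_a$. As $\L u_{z_i}^{(k)}\in\Phi^{(k)}$, also $\|\L u_{z_i}^{(k)}\|_{L^\infty}\le CF_a/t_k\le CG_a$. Since $\min(G_a,F_a/t)\le G(t)$, we conclude that
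\begin{equation}\label{eqadm}
\L w_{z_i}\in\Phi^{(q)},\qquad(\L w_{z_i})^{**}\le CG.
\end{equation}

\emph{Step 3: separation.} Fix $0\le\varphi\in C_c^\infty(B(0,4/\delta))$ equal to $1$ on $B(0,2/\delta)$, and let
\[
y_i(x):=\sum_{j=a}^LG_jh^{2sj}\varphi\Big(\frac{x-z_i}{h^j}\Big).
\]
By the choice of $k_*$, both $y_i$ and $f_{z_i}$ are supported in $B(x_i,\delta h^k/4)$. The $j$th bump equals $1$ on $\tau^{(j)}(z_i)$, so
\[
[f_{z_i},y_i]\ge\sum_{j=a}^LG_jh^{2sj}F(|\tau^{(j)}(z_i)|)\ge cX.
\]
For $j\le j'$, the $L^2$ product of the derivatives of order $s$ of the $j$th and $j'$th terms of $y_i$ is at most $C\sqrt{e_je_{j'}}\,h^{d(j'-j)/2}$ in absolute value. Hence $\|y_i\|^2\le CX$. Moreover
\[
\int y_i\le C\sum_{j=a}^L\sqrt{e_j}\,h^{(s+d/2)j}\le C\sqrt X\,h^{(s+d/2)k}.
\]
Take a bump of integral one and energy norm at most $Ch^{-(s+d/2)k}$, supported in $B(x_i,\delta h^k)\setminus B(x_i,\delta h^k/2)$. Subtracting $\int y_i$ times this bump from $y_i$ gives a function $\tilde y_i$ with $\|\tilde y_i\|^2\le CX$. It is supported in $\tau_i^{(k)}$ and has zero mean, so it is orthogonal to $\Psi^{(k)}$. Thus $\<w_{z_{i'}},\tilde y_i\>=[f_{z_{i'}},\tilde y_i]$, which is at least $cX$ for $i'=i$ and is zero otherwise. The $n:=2|\I^{(k)}|$ functions $\pm w_{z_i}$ are therefore at mutual energy distance at least $c\sqrt X$.

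Multiply these functions by $\kappa\min(1,\sqrt{Y_k/X})$, where $\kappa$ is a small constant. By \eqref{eqadm} the resulting sources lie in $\F_g$. By \eqref{eqwz} and $\log n\ge ck$, Lemma \ref{lemtest} applies and gives $\M(\F_g)\ge c\min(X,Y_k)$. Since $Y_k\asymp Y_a$, this is \eqref{eqspike}.
\end{proof}

\subsection{Conclusion of the proofs}\label{secend}
\begin{proof}[Proof of Theorem \ref{main}]
Theorems \ref{thmoracle} and \ref{thmsparse} show that, when $\Xi<\infty$, every $f\in\Phi^{(q)}$ satisfies
\[
\|v^\dagger(\eta)\|\le\|u\|+\Xi,\qquad\|u-v^\dagger(\eta)\|^2\le C\lambda^2\cR(f)+C\Xi^2.
\]
Items 1 and 4 follow from Lemma \ref{lemnoise}.

The lower bound in item 2 follows from Theorem \ref{thmlower}, because $\F_g\subset\F$ for all $g\in\F$. For the upper bound, observe that $\mathcal C(S)\ge\sigma^2$ as soon as one $S_k$ is non-empty. Hence there is a constant $c_0>0$ such that, if $\cR(f)\le c_0\sigma^2$, the sets of Theorem \ref{thmsparse} are empty, and then $\|u\|^2\le C\mathcal B(f,S)\le C\cR(f)$. If $\sup_\F\cR\le c_0\sigma^2$, the zero estimator therefore gives the upper bound. Otherwise it follows from item 1 with $\lambda=\lambda_0$.

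Finally, if $\|f\|_{L^1}\ge\sigma$, then $f^{**}\ge\sigma$ on $(0,1)$, and so $\cR(f)\ge c\sigma^2$. Item 3 thus follows from items 1 and 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corexact}]
By Theorem \ref{main} it is enough to show that $\M(\F_g)\le\M(\{f\mid f^*=g^*\})$. We use the weak density of rearrangements, which goes back to Ryff \cite{Ry}, and include the argument.

Let $f\in\F_g$ and fix $k$. The set of vectors $(\int_{\tau_i^{(k)}}\tilde f)_{i\in\I^{(k)}}$ with $\tilde f^*=g^*$ is convex, since the distributions of two such functions can be mixed in the same proportion on every cell. For $\phi\in\Phi^{(k)}$, the Hardy--Littlewood inequality and Hardy's lemma \cite[Ch.~2]{BS} give
\[
\int f\phi\le\int_0^1f^*\phi^*\le\int_0^1g^*\phi^*=\sup_{\tilde f^*=g^*}\int\tilde f\phi.
\]
By separation of convex sets, there is $f_k$ with $f_k^*=g^*$ and $\sum_i|\int_{\tau_i^{(k)}}(f_k-f)|\le1/k$.

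The sequence $f_k$ is bounded in $L^1$, so it converges to $f$ in the sense of distributions. It is bounded in $\H^{-s}(\Omega)$ by Lemma \ref{lemtail}. Hence $\L^{-1}f_k\to\L^{-1}f$ weakly in $\H^s_0(\Omega)$ and strongly in $L^2(\Omega)$. Along a subsequence, the corresponding likelihood ratios with respect to pure noise converge almost surely. By Fatou's lemma and weak lower semicontinuity of the norm, the risk of any estimator at $f$ is at most the supremum of its risks at the $f_k$.
\end{proof}

\end{document}
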